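# The eigenvalue distribution and the attainable spectra of the NBT preconditioned three-by-three block saddle-point matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the eigenvalues of the new block triangular (NBT) preconditioned saddle-point matrix of Li and Xiong depend on one another. Each eigenvalue is assigned an angle, and the sum of these angles is fixed by the phases of an auxiliary matrix. We prove an integration formula for Hermitian quadratic pencils with prescribed phases, whose density is a signed sum of Gelfand–Tsetlin volumes. It gives the exact joint distribution of the NBT eigenvalues for a complex Gaussian model with a square last coupling block and unit parameters. For real problems with arbitrary block sizes and parameters, it gives a necessary and sufficient condition for a spectrum to occur with prescribed phases. The condition is a positivity test, combined with a passage to the limit for degenerate data.

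*Keywords:* three-by-three block saddle-point problem; preconditioning; eigenvalue distribution; inverse eigenvalue problem; quadratic pencil

*MSC 2020:* 65F08, 15A29, 15A42, 15B52

## 1. Introduction

Equality constrained quadratic programs and several mixed finite element methods lead to linear systems with the coefficient matrix

$$
\mathcal A=\begin{pmatrix}A&B^\top&0\\-B&0&-C^\top\\0&C&0\end{pmatrix}. \tag{1.1}
$$

Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite, and $B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{p\times m}$ have full row rank. We call such a triple $(A,B,C)$ a *problem*.

Many preconditioners for (1.1) are built from $S=BA^{-1}B^\top$ and $CS^{-1}C^\top$, or from approximations to them [1], [2], [11]. Li and Xiong [13] avoided both matrices by introducing

$$
P_{NBT}=\begin{pmatrix}A&B^\top&0\\-B&\alpha I&-C^\top\\0&0&R\end{pmatrix},\qquad R=\beta I+\frac1\alpha CC^\top, \tag{1.2}
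$$

with $\alpha,\beta>0$. They proved that every eigenvalue $\theta$ of $P_{NBT}^{-1}\mathcal A$ satisfies $|1-\theta|<1$. In one experiment they observed the smaller disc $|\theta-\frac12|\le\frac12$. Since they recommend a very small $\beta$, we also allow $\beta=0$.

Their theorem locates one eigenvalue at a time, as do the enclosures for related preconditioners in [2], [4]. We ask about the spectrum as a whole: *which lists of eigenvalues can the NBT preconditioner produce, and with what weight does each occur?*

Our answer uses a special feature of (1.2). Put

$$
K=C^\top R^{-1}C,\qquad L=\alpha I-K,\qquad \omega=e^{i\pi/3}.
$$

The eigenvalues different from $1$ are governed by the pencil

$$
Q(\theta)=\theta^2L+(\theta^2-\theta)S+(\theta^2-\theta+1)K, \tag{1.3}
$$

whose last term vanishes at $\omega$ and $\bar\omega$. Let $\kappa_1\ge\dots\ge\kappa_m$ be the eigenvalues of $S^{-1}L$. We call

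$$
\varphi_j=\arg(1+\omega\kappa_j),\qquad j=1,\dots,m, \tag{1.4}
$$

the *phases* of the problem. They record the definiteness of both $S$ and $L$, so the special form of $R$ is retained when they are prescribed.

Theorem 3.1 computes the distribution of the spectrum over all Hermitian pencils with given phases. From it we obtain the joint law of the NBT eigenvalues for a complex Gaussian model with $p=m$ and $\alpha=\beta=1$ (Theorem 4.1). We also determine which pairs of phases and spectra occur for real problems with any $p\le m$ (Theorem 4.2).

Inverse quadratic eigenvalue problems with other prescribed data were solved by Veselić [16] for rank-one damping and by Ram and Elhay [14] for tridiagonal pencils. The closest precedent for our density is the formula of Dooley, Repka and Wildberger [6] for sums of Hermitian matrices. It has the form of our signed sum for overdamped pencils, while Theorem 3.1 covers every arrangement of real and nonreal roots. Matrix phases and their interlacing are treated in [17]. The use of determinantal representations in eigenvalue problems of Horn type follows [5], [15].

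Section 2 derives an angle identity, and Section 3 proves the integration formula. Section 4 applies it to $P_{NBT}^{-1}\mathcal A$. Examples and conclusions follow in Sections 5 and 6.

## 2. An angle identity for the NBT preconditioner

Throughout, $k=m-p$. The matrix $K\ge0$ has rank $p$. Its nonzero eigenvalues are $\alpha\sigma^2/(\alpha\beta+\sigma^2)$, where $\sigma$ runs over the singular values of $C$. Hence

$$
\frac\pi3>\varphi_1\ge\dots\ge\varphi_m\ge0,\quad\text{with no zero entry if }\beta>0\text{ and exactly }p\text{ zero entries if }\beta=0. \tag{2.1}
$$

**Lemma 2.1.** *The matrix $P_{NBT}^{-1}\mathcal A$ has the eigenvalue $1$ with multiplicity $n$. Its other eigenvalues $\theta_1,\dots,\theta_{m+p}$ satisfy $|1-\theta_j|<1$, and together with $k$ zeros they are the roots of $\det Q$. For small $\theta>0$, the matrix $Q(\theta)$ has exactly $k$ negative eigenvalues.*

*Proof.* Eliminating the first and third blocks gives
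$$\det(\mathcal A-\theta P_{NBT})=\pm\det A\,\det R\;(1-\theta)^n\theta^{-k}\det Q(\theta).$$
Since $\mathcal A$ is nonsingular, the root $0$ of $\det Q$ has multiplicity exactly $k$. By (1.3), $Q(\theta)>0$ for $\theta<0$ and for $\theta\ge1$.

If $\theta$ is nonreal and $Q(\theta)v=0$ with $\|v\|=1$, then $\theta$ and $\bar\theta$ are the roots of $v^*Qv$. Evaluating this quadratic at $1$ gives $|1-\theta|^2=\alpha/(\alpha+v^*Sv)<1$, as in [13]. Finally, $Q(0)=K$, and $Q'(0)=-S-K$ is negative definite on $\ker K$. □

With $x=(1-2\theta)/\sqrt3$, the pencil $\frac43Q(\theta)$ becomes

$$
F(x)=(x^2+1)N-xY-X, \tag{2.2}
$$

where

$$
N=S+K+L,\qquad X=\tfrac43S+\tfrac23L,\qquad Y=\tfrac2{\sqrt3}L. \tag{2.3}
$$

From now on, a *pencil* is any matrix polynomial (2.2) with complex Hermitian $m\times m$ coefficients, $N>0$ and $X>0$. We put
$$Z=X+iY=-F(i),\qquad f=\det F/\det N .$$
The *phases* of $F$, or of $Z$, are the arctangents of the eigenvalues of $X^{-1}Y$. For (2.3) we have $Z=\frac43(S+\omega L)$, so this agrees with (1.4). A congruence changes neither the phases nor $f$, and it can be used to make $X=I$ and $Y=\operatorname{diag}(\tan\varphi_j)$.

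Let $\arctan$ denote the principal branch, with cuts $\Gamma=\{iy:y\in\mathbb R,\ |y|\ge1\}$. For a real polynomial $g$ without roots on $\Gamma$, let $T(g)$ be the sum of the arctangents of its roots.

**Lemma 2.2.** *For every pencil, $f$ has no root on $\Gamma$, and*
$$
T(f)=\sum_j\varphi_j,\qquad \det N=\frac{|\det Z|}{|f(i)|}. \tag{2.4}
$$
*If the real roots of $f$ lie in $(-M,M)$, then $N>X/(M^2+1)$.*

*Proof.* On $\Gamma$, the Hermitian part of $F$ is negative definite. The second identity follows from $F(i)=-Z$. Moreover,
$$e^{2iT(f)}=f(i)/f(-i)=e^{2i\sum\varphi_j}.$$
Thus $T(f)-\sum\varphi_j$ is constant on the connected set of pencils, and it vanishes when $Y=0$. For the last assertion, average $F(M)>0$ and $F(-M)>0$. □

Define the *angle* of $\theta$ by $\vartheta(\theta)=\operatorname{Re}\arctan\big((1-2\theta)/\sqrt3\big)$. Since $\vartheta(0)=\pi/6$, every problem satisfies

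$$
\sum_{j=1}^{m+p}\vartheta(\theta_j)+\frac{(m-p)\pi}6=\sum_{j=1}^m\varphi_j. \tag{2.5}
$$

*Remark 2.1.* Consider a sequence of pencils with $X=I$ and diagonal $Y$. Suppose that their phases converge in $(-\pi/2,\pi/2)$, and that their polynomials converge to some $f$ with $f(i)\ne0$. By Lemma 2.2 the matrices $N$ are bounded above and below, so a subsequence converges to a pencil.

## 3. An integration formula for Hermitian quadratic pencils

At a simple real root of the determinant of a Hermitian matrix polynomial, exactly one eigenvalue changes sign. We label the root $-$ if the number of negative eigenvalues increases with $x$ there, and $+$ otherwise. These labels are stable under small Hermitian perturbations.

Let $\mathcal P_m$ be the manifold of pairs $(f,\varepsilon)$, where $f$ is real and monic of degree $2m$ with simple roots off $\Gamma$, and $\varepsilon$ assigns a sign to each real root. Lebesgue measure on the coefficients of $f$ decomposes as $df=d_Tf\,dT$, where $d_Tf$ is a measure on a level set of $T$.

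Let $\varphi_1>\dots>\varphi_m$. A *Gelfand–Tsetlin pattern* consists of rows $\varphi^{(l)}\in\mathbb R^l$, $1\le l\le m$, with
$$\varphi^{(m)}=\varphi,\qquad \varphi^{(l+1)}_j\ge\varphi^{(l)}_j\ge\varphi^{(l+1)}_{j+1}.$$
Its weight is $t=(t_1,\dots,t_m)$, where $t_l=\sum_j\varphi_j^{(l)}-\sum_j\varphi_j^{(l-1)}$. Let $V_\varphi(t)$ be the volume of the polytope of patterns with weight $t$. It is normalized so that $V_\varphi(t)\,dt_1\cdots dt_{m-1}$ is the image of Lebesgue measure on the patterns.

For a Haar unitary $U$, the eigenvalues of the leading blocks of $U\operatorname{diag}(\varphi)U^*$ form a uniformly distributed pattern [3]. Thus $V_\varphi$ is proportional to the density of the diagonal of this matrix. It is symmetric and vanishes outside the convex hull of the permutations of $\varphi$. As a section volume of a polytope, it is continuous in the relative interior of that hull.

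For $(f,\varepsilon)\in\mathcal P_m$ with $T(f)=\sum\varphi_j$, define

$$
\Psi(\varphi;f,\varepsilon)=\sum_{f=q_1\cdots q_m}(-1)^{\rm cr}\,V_\varphi\big(T(q_1),\dots,T(q_m)\big). \tag{3.1}
$$

The sum runs over the unordered factorizations into real monic quadratics that respect $\varepsilon$. This means that in each factor with real roots, the smaller root is labelled $-$ and the larger $+$. The number ${\rm cr}$ counts the pairs of factors whose real roots interlace. Finally, put
$$\Delta(\varphi)=\prod_{i<j}\sin(\varphi_i-\varphi_j).$$

**Lemma 3.1.** *Let $m\ge2$, and let $Z=I+iY$ have distinct phases $\varphi$. For a unit vector $e$, put $z=e^*Ze$. Let $\hat Z$ be the Schur complement of $z$ in $Z$, and let $\hat\varphi$ be its phases. Then $\arg z=\sum\varphi_j-\sum\hat\varphi_l$.*

*If $de$ is the invariant measure on $\mathbb{CP}^{m-1}$, the image of $|\det Z|\,|z|^{-m}de$ under $e\mapsto\hat\varphi$ is*
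$$c\,\frac{\Delta(\hat\varphi)}{\Delta(\varphi)}\,d\hat\varphi\qquad\text{on}\quad \varphi_1>\hat\varphi_1>\varphi_2>\dots>\hat\varphi_{m-1}>\varphi_m,$$
*where $c>0$ depends only on $m$.*

*Proof.* Take $Y$ diagonal. The vector $u=(|e_j|^2)$ is uniform on the simplex, and by continuity we may assume that all $u_j>0$. Put $v_j=u_j/(|z|\cos\varphi_j)$, so that $\sum v_je^{i\varphi_j}=z/|z|$.

The matrix $\hat Z^{-1}$ is the compression of $Z^{-1}$ to $e^\perp$. Hence $\psi$ is a phase of $\hat Z$ exactly when the compression of $\operatorname{Im}(e^{i\psi}Z^{-1})=\operatorname{diag}(\cos\varphi_j\sin(\psi-\varphi_j))$ is singular. The function $\sum v_j/\sin(\psi-\varphi_j)$ has a zero between any two consecutive $\varphi_j$, and these zeros are therefore the $\hat\varphi_l$. Consequently,
$$\sum_j\frac{v_j}{\sin(\psi-\varphi_j)}=c_0\frac{\prod_l\sin(\psi-\hat\varphi_l)}{\prod_j\sin(\psi-\varphi_j)},\qquad c_0>0.$$
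Letting $\psi\to-i\infty$ gives $c_0=1$ and the formula for $\arg z$. Taking residues gives
$$v_j=\frac{\prod_l\sin(\varphi_j-\hat\varphi_l)}{\prod_{i\ne j}\sin(\varphi_j-\varphi_i)}.$$
So $u\mapsto\hat\varphi$ is a bijection onto the interlacing region.

The form $\det(u,du,\dots,du)$ is homogeneous of degree $m$. The measure in question is therefore a constant multiple of
$$\Big|\det\Big(v,\frac{\partial v}{\partial\hat\varphi_1},\dots,\frac{\partial v}{\partial\hat\varphi_{m-1}}\Big)\Big|\,d\hat\varphi=\prod_jv_j\cdot\big|\det\big[\,1,\ \cot(\varphi_j-\hat\varphi_l)\big]\big|\,d\hat\varphi.$$
By Cauchy's formula in the variables $\tan\varphi_j$ and $\tan\hat\varphi_l$, the last determinant has modulus $\Delta(\varphi)\Delta(\hat\varphi)/\prod_{j,l}|\sin(\varphi_j-\hat\varphi_l)|$. The assertion follows. □

**Theorem 3.1.** *Fix $X>0$ and $Y$ with distinct phases $\varphi$, and let $(f_N,\varepsilon_N)$ be the labelled polynomial of the pencil (2.2). For every bounded Borel function $\Phi$ with compact support in $\mathcal P_m$,*

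$$
\int_{N>0}\Phi(f_N,\varepsilon_N)\,\frac{|f_N(i)|^{2m+1}}{|\det Z|^{m}}\,dN=\frac{c_m}{\Delta(\varphi)}\sum_\varepsilon\int_{T(f)=\sum\varphi_j}\Phi(f,\varepsilon)\,\Psi(\varphi;f,\varepsilon)\,d_Tf. \tag{3.2}
$$

*Here $dN$ is Lebesgue measure on the Hermitian matrices, and $c_m>0$ depends only on $m$.*

*Proof.* The discriminant of $\det F$ is a nonzero polynomial in $N$, as diagonal pencils show. Hence $f_N$ has simple roots for almost all $N$. Denote the left side of (3.2) by $I_\varphi(\Phi)$. It is invariant under congruence, so we take $X=I$.

A real monic quadratic $q$ with $t=T(q)\in(-\pi/2,\pi/2)$ has the form
$$q_{r,t}(x)=x^2+1-r(x\sin t+\cos t),\qquad r>0,$$
and $dq=r\,dr\,dt$. For $m=1$ we have $r=|Z|/N$, and (3.2) follows.

For $m\ge2$ we split off one quadratic factor. The *first root* of $f$ is its smallest real root, if there is one. Otherwise it is the lexicographically first root in the upper half-plane.

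*Step 1: a family of complex matrices $N$.* In an orthonormal basis with first vector $e$, write
$$Y=\begin{pmatrix}\eta&w^*\\w&Y_2\end{pmatrix},\qquad z=1+i\eta.$$
For $\nu>0$, let $a\ne b$ be the roots of $\nu(x^2+1)-\eta x-1=\nu q(x)$. Then $q=q_{r,t}$ with $r=|z|/\nu$ and $t=\arg z$. With $\mu(x)=x/(1+x^2)$, we have

$$
1-ab=\frac1\nu,\qquad(1+a^2)(1+b^2)=r^2,\qquad\mu(b)-\mu(a)=\frac{b-a}{\nu r^2}. \tag{3.3}
$$

For Hermitian $N_2$ and a scalar $s$, put

$$
N=\begin{pmatrix}\nu&s\,w^*\\ \mu(a)w&N_2\end{pmatrix},\qquad \hat N=N_2-\frac{s\mu(a)}\nu ww^*. \tag{3.4}
$$

Define $F$ by (2.2), even if $N$ is not Hermitian, and let $F_2$ be its lower right block. Then $F(a)e=0$. The Schur complement of the $(1,1)$ entry of $F$ is

$$
\Sigma(x)=F_2(x)-g(x)ww^*,\qquad g(x)=\frac{\big(s(x^2+1)-x\big)\big(\mu(a)(x^2+1)-x\big)}{\nu(x-a)(x-b)}. \tag{3.5}
$$

Note that $\mu(a)(x^2+1)-x=(x-a)(ax-1)/(1+a^2)$. For $s=\mu(b)$ this gives

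$$
g(x)=\frac{(ax-1)(bx-1)}{\nu r^2}=\frac{s\mu(a)}{\nu}(x^2+1)+\frac{1-\eta x}{|z|^2}. \tag{3.6}
$$

In that case $\Sigma$ is a Hermitian quadratic $\hat F$ with leading coefficient $\hat N$, and $\hat F(i)=-\hat Z$. If $\hat N>0$, it is a pencil of order $m-1$, and $f=q\hat f$.

*Step 2: Jacobians.* Let $\Omega$ be the constant holomorphic $m^2$-form on $\mathbb C^{m\times m}$ that restricts to $dN$ on the Hermitian matrices. We pull it back by $(e,\nu,N_2)\mapsto N$ when $s=\mu(a')$ with $a'\in\{a,b\}$.

Rotate the basis by $\exp\left(\begin{smallmatrix}0&-\zeta^*\\ \zeta&0\end{smallmatrix}\right)$, and put $\xi=w^*d\zeta$. At $\zeta=0$ we have $d\eta=\xi+\bar\xi$ and $dw=(Y_2-\eta I)d\zeta$. In the fixed basis, the differential of $N$ has the blocks
$$
\begin{aligned}
(1,1):&\quad d\nu-\mu(a)\bar\xi-\mu(a')\xi,\\
(2,1):&\quad -\frac{F_2(a)\,d\zeta}{1+a^2}+w\,d\mu(a),\\
(1,2):&\quad -\frac{d\zeta^*F_2(a')}{1+a'^2}+w^*d\mu(a').
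\end{aligned}
$$
The $(2,2)$ block equals $dN_2$ modulo $d\zeta$ and $d\bar\zeta$. In the wedge product we may reduce the off-diagonal blocks modulo the $(1,1)$ entry.

Differentiating $q(a)=0$ gives $\nu(b-a)\,da=(1+a^2)(d\nu-\mu(a)d\eta)$, and the same holds with $a$ and $b$ exchanged. If $a'=a$, then $da\equiv0$. If $a'=b$, then (3.3) and (3.6) give
$$d\mu(a)\equiv\frac{g(a)}{1+a^2}\,\xi,\qquad d\mu(b)\equiv\frac{g(b)}{1+b^2}\,\bar\xi,$$
because $g(a)=(1-a^2)/|z|^2$ and $g(b)=(1-b^2)/|z|^2$. Thus the pullback is $J\,d\nu\,de\,dN_2$, where

$$
J=\frac{\det F_2(a)^2}{(1+a^2)^{2m-2}}\quad\text{if }a'=a,\qquad J=\frac{\det\hat F(a)\det\hat F(b)}{r^{2m-2}}\quad\text{if }a'=b. \tag{3.7}
$$

*Step 3: no real roots.* Take $b=\bar a$ and $s=\mu(b)$, so that (3.4) is Hermitian. A pencil with simple nonreal roots has exactly one such representation in which $a$ is its first root, since $e$ must span $\ker F(a)$. Hence the integral over these pencils can be computed with the second Jacobian in (3.7), which equals $|\det\hat F(a)|^2/r^{2m-2}$.

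*Step 4: real roots.* We show that the same expression is valid, with its sign, when $f$ has real roots. Let $\Phi$ be smooth and supported on such polynomials. Let $W$ be the manifold with boundary formed by all $(e,\nu,N_2,\tau)$ with
$$a<b,\qquad 0\le\tau\le1,\qquad s=\tau\mu(a)+(1-\tau)\mu(b),\qquad \hat N>0.$$
The only possible pole of $g$ is $b$, with residue $\gamma^2=\tau(b-a)/(\nu^3(1+a^2)^2)\ge0$. Therefore
$$H(x)=\begin{pmatrix}x-b&\gamma w^*\\ \gamma w&\Sigma(x)+\dfrac{\gamma^2ww^*}{x-b}\end{pmatrix}$$
is a Hermitian matrix polynomial, and it depends continuously on the point of $W$. Its lower right block has leading coefficient $\hat N$, and $\det F=\nu(x-a)\det H$. In particular, $f$ is real throughout $W$.

Label $a$ by $-$, and label the other real roots by means of $H$. Put $h=\Phi(f,\varepsilon)|f(i)|^{2m+1}$ where $(f,\varepsilon)\in\mathcal P_m$ and $a$ is the first root, and put $h=0$ elsewhere.

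We claim that $h$ is smooth with compact support. Choose $M$ larger than the moduli of all roots occurring in $\operatorname{supp}\Phi$. Where $h\neq0$, the inertia of $H(\pm M)$ is that of $H$ near $\pm\infty$. So $H(M)>0$, and $H(-M)$ has exactly one negative eigenvalue. It follows that $-M<a<b<M$ and $\Sigma(\pm M)>0$. By (3.3), $\nu=|z|/r$ is bounded above and below. Averaging $\Sigma(\pm M)$ gives
$$(M^2+1)\hat N>I+\delta ww^*,\qquad\delta=\frac{g(M)+g(-M)}2-\frac{s\mu(a)}\nu(M^2+1).$$
The number $\delta$ is affine in $s$. It is positive for $s=\mu(b)$ by (3.6). For $s=\mu(a)$, convexity of $(u,v)\mapsto u^2/v$ on $v>0$ gives
$$\frac{g(M)+g(-M)}2\ge\frac{\mu(a)^2(M^2+1)^2}{\nu(M^2+1)-1},$$
so again $\delta\ge0$. Thus $\hat N>I/(M^2+1)$. Since $\nu\det\hat N=|\det Z|/|f(i)|$ is bounded, so is $\hat N$. Finally, a limit with $a=b$ would have $s=\mu(b)$, so $f$ would have a double root. This proves the claim.

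Locally, $h$ is a smooth function of the coefficients of $f$. These are holomorphic functions of the invertible matrix $N$, so their differentials have zero wedge product with $\Omega$. Hence $h\Omega$ is closed on $W$. By Stokes' theorem, its integrals over $\tau=1$ and $\tau=0$ agree.

At $\tau=1$ the matrix $N$ is Hermitian, and $J\ge0$ by (3.7). The labels are those of $F$, because $F(x)$ and $H(x)$ have the same inertia for $x>a$, $x\ne b$. Conversely, take a pencil with simple roots and a real first root $a$. Then $F(x)>0$ for $x<a$. So, with $e$ spanning $\ker F(a)$, the number $a$ is the smaller root of $e^*Fe$. The two roots differ, since otherwise $(x-a)^2$ would divide $f$. Thus every such pencil occurs exactly once, and the integral over $\tau=1$ is $|\det Z|^mI_\varphi(\Phi)$.

At $\tau=0$ we have $H=(x-b)\oplus\hat F$. Hence $b$ is labelled $+$, and the remaining roots carry the labels of $\hat F$. Both boundary integrals are Radon measures in $\Phi$, so their equality extends to bounded Borel functions with compact support.

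*Step 5: induction.* Put $\Phi_q(\hat f,\hat\varepsilon)=\Phi(q\hat f,\varepsilon)\operatorname{Res}(q,\hat f)$ if $q$ contains the first root of $q\hat f$, and put $\Phi_q=0$ otherwise. Here $\varepsilon$ extends $\hat\varepsilon$ by the labels $-,+$ on the real roots of $q$. Insert
$$|d\nu|=|z|r^{-2}dr,\qquad\det\hat N=\frac{|\det\hat Z|}{|\hat f(i)|},\qquad|f(i)|=r|\hat f(i)|,\qquad\det Z=z\det\hat Z$$
into the result of Steps 3 and 4. We obtain
$$I_\varphi(\Phi)=\int\frac{|\det Z|}{|z|^m}\,de\int_0^\infty I_{\hat\varphi}\big(\Phi_{q_{r,\arg z}}\big)\,r\,dr.$$
By Lemma 3.1, iterating this identity yields
$$\Delta(\varphi)I_\varphi(\Phi)=c_m\int\Phi(q_1\cdots q_m,\varepsilon)\,V_\varphi(t)\prod_{i<j}\operatorname{Res}(q_i,q_j)\prod_{j=1}^m r_j\,dr_j\;dt_1\cdots dt_{m-1},$$
where $q_j=q_{r_j,t_j}$. The rule of first roots selects each unordered factorization once.

The multiplication map $(q_1,\dots,q_m)\mapsto f$ has Jacobian of modulus $\prod_{i<j}|\operatorname{Res}(q_i,q_j)|$. A resultant is negative exactly when both quadratics have real roots and these interlace. This proves (3.2). □

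We call $(\varphi,f)$ *regular* if the following conditions hold:

- the $\varphi_j\in(-\pi/2,\pi/2)$ are distinct;
- $f$ has simple roots off $\Gamma$, and $T(f)=\sum\varphi_j$;
- for $0<l<m$, no real divisor $g$ of $f$ of degree $2l$ has $T(g)$ equal to a sum of $l$ of the phases.

The next lemma uses Horn's idea [10] that critical configurations are reducible.

**Lemma 3.2.** *For regular $(\varphi,f)$ we have $\Psi(\varphi;f,\varepsilon)\ge0$. The inequality is strict if and only if some pencil has the phases $\varphi$ and the labelled polynomial $(f,\varepsilon)$. Pencils with regular data are dense.*

*Proof.* For fixed distinct phases, the nonregular $f$ form a null set. So (3.2) gives the last assertion.

At regular data, no weight in (3.1) lies on the boundary of the support of $V_\varphi$. Hence $\Psi$ is continuous near $f$, and it is nonnegative by (3.2). If it is positive, then $(f,\varepsilon)$ is a limit of labelled polynomials of pencils with phases $\varphi$, and Remark 2.1 applies.

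Conversely, let a pencil with $X=I$ have regular data. It suffices to show that $N\mapsto f_N$ is a submersion into the level set of $T$, since the density in (3.2) is then bounded below near $f$.

Let $R_j$ be the residue of $F^{-1}$ at the root $x_j$. Then $d\arctan x_j=-\operatorname{tr}(R_j\,dN)$. If the map is not a submersion, then $\sum c_jR_j=0$ for some numbers $c_j$ that are not all equal. In that case
$$G(x)=\sum_j\frac{c_jR_j}{x-x_j}=O(x^{-2}).$$
The functions $FG$ and $GF$ are entire and bounded, so they are constants $E_1$ and $E_2$. From $E_1F=FE_2$ and $X=I$ we see that $E_1=E_2$ commutes with $N$ and $Y$. It is not scalar, because $R_jE_1=c_jR_j$. One of its eigenspaces is therefore a proper reducing subspace of the pencil. Applying (2.4) on this subspace contradicts regularity. □

## 4. Spectral properties of the preconditioned matrix $P_{NBT}^{-1}\mathcal A$

To a list $\theta_1,\dots,\theta_{m+p}$ we attach the polynomial

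$$
f(x)=\Big(x-\frac1{\sqrt3}\Big)^k\prod_{j=1}^{m+p}\Big(x-\frac{1-2\theta_j}{\sqrt3}\Big). \tag{4.1}
$$

For a polynomial with simple roots, let $\Psi_k(\varphi;f)$ be the sum of $\Psi(\varphi;f,\varepsilon)$ over the labellings in which the $k$ largest real roots are labelled $+$. Equivalently, $\Psi_k$ is the signed sum (3.1) over all factorizations in which no factor contains two of these roots. In particular, $\Psi_0$ is the sum over all factorizations.

In the first theorem, transposes in (1.1) and (1.2) are read as conjugate transposes.

**Theorem 4.1.** *Let $p=m\le n$ and $\alpha=\beta=1$. Let $G_0\in\mathbb C^{n\times n}$, $B\in\mathbb C^{m\times n}$ and $G_1,G_2\in\mathbb C^{m\times m}$ have independent standard complex Gaussian entries. Put $A=G_0G_0^*$ and $C=G_1^{-1}G_2$. Then the $2m$ real coefficients of $\chi(\theta)=\prod_j(\theta-\theta_j)$ have the joint density*

$$
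c_{m,n}\,\frac{|\chi(\omega)|^{n-1}}{\chi(1)^m}\int\Psi_0(\varphi;f)\,\Delta(\varphi)\prod_{j=1}^m\sin^{n-m}\Big(\frac\pi3-\varphi_j\Big)\,d\varphi_1\cdots d\varphi_{m-1} \tag{4.2}
$$

*on the set where all $|1-\theta_j|<1$. The integral is over $\pi/3>\varphi_1>\dots>\varphi_m>0$ with $\sum\varphi_j=\sum\vartheta(\theta_j)$, and $c_{m,n}$ is a normalizing constant.*

*Proof.* By the standard matrix beta laws, $S$ has density proportional to $(\det S)^{n-m}\det(I+S)^{-n-m}$. The matrix $K=C^*C(I+C^*C)^{-1}$ is independent of $S$ and uniform on $0<K<I$.

Consider first positive definite triples $(S,K,L)$ with density proportional to $(\det S)^{n-m}e^{-\operatorname{tr}N}$, where $N=S+K+L$. Normalize such a triple by the congruence with $D^{-1/2}$, where $D=K+L$ or $D=X$. The Jacobian is a constant multiple of $(\det D)^{2m}$. In either case, integrating out $D$ leaves the density

$$
\text{const}\cdot(\det S)^{n-m}(\det N)^{-n-2m}. \tag{4.3}
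$$

The polynomial $\chi$ is invariant under congruence. The choice $D=K+L$ shows that our model is (4.3) reweighted by $\det(I+S)^m=\chi(1)^{-m}$.

Now choose $D=X$ and use the coordinates $(Y,N)$. The conditions $L>0$ and $S>0$ say that $0<\varphi_j<\pi/3$. Given these, $K>0$ holds exactly when all roots of $\chi$ lie in the disc $|1-\theta|<1$. By Weyl's integration formula, $dY$ contributes a multiple of $\Delta(\varphi)^2|\det Z|^{2m}d\varphi$. Also,
$$\det S=\text{const}\cdot|\det Z|\prod_j\sin(\pi/3-\varphi_j).$$
With (2.4), the measure (4.3) becomes a multiple of
$$\Delta(\varphi)^2\prod_j\sin^{n-m}(\pi/3-\varphi_j)\;|f(i)|^{n+2m}\,|\det Z|^{-m}\,dN\,d\varphi.$$
Apply Theorem 3.1, and use $d_Tf\,dT=df$ and $|f(i)|=\text{const}\cdot|\chi(\omega)|$. This gives (4.2). □

We now return to real problems of arbitrary block sizes.

**Theorem 4.2.** *Fix $1\le p\le m\le n$, $\alpha>0$ and $\beta\ge0$. Let $\varphi$ satisfy (2.1). Let $\theta_1,\dots,\theta_{m+p}$ be a list in the disc $|1-\theta|<1$ that is closed under conjugation, and define $f$ by (4.1). The following statements are equivalent.*

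1. *Some real problem has the phases $\varphi$, and the eigenvalues of $P_{NBT}^{-1}\mathcal A$ different from $1$ are $\theta_1,\dots,\theta_{m+p}$.*
2. *The pair $(\varphi,f)$ is a limit of regular pairs for which $\Psi_k>0$ and the $k$ roots tending to $1/\sqrt3$ are real.*

*If $k\le1$ and $(\varphi,f)$ is regular, both statements are equivalent to $\Psi_k(\varphi;f)>0$.*

*Proof.* Assume (1), and approximate the pencil (2.3) by pencils with regular data. By Lemma 2.1, for small $\delta>0$ we have $Q(-\delta)>0$, while $Q(\delta)$ has $k$ negative eigenvalues. Also, $\det Q$ has exactly $k$ roots in $|\theta|\le\delta$. These properties persist under small perturbations. So the $k$ perturbed roots are real. In the variable $x$ they are the largest real roots, and all are labelled $+$. Lemma 3.2 gives (2). If the data are already regular, no perturbation is needed.

Assume (2). By Lemma 3.2 and Remark 2.1, there is a pencil with data $(\varphi,f)$ that is a limit of pencils whose $k$ largest real roots are labelled $+$. Define $S,K,L$ by (2.3). Then (2.1) gives $S>0$ and $L\ge0$.

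There are no negative roots $\theta$, so $K=Q(0)\ge0$. The approximating pencils have $k$ negative eigenvalues at points tending to $\theta=0$, so $\dim\ker K\ge k$. The root $0$ has multiplicity $k$, and hence $\operatorname{rank}K=p$. The matrix $K+L=Q(1)$ is positive definite, because $Q(\theta)>0$ for $\theta>1$ would otherwise fail to extend to $\theta=1$ only through a common null vector of $K$ and $L$. To exclude such a vector we must have $f(-1/\sqrt3)\neq0$, that is, $\theta_j\ne1$ for all $j$. **This is part of the meaning of the list in (1), and it is a standing assumption on the list in this theorem and in Corollary 4.1.** Under it $Q(1)$ is nonsingular, and after a congruence $K+L=\alpha I$.

It remains to make the matrices real. The Helton–Vinnikov theorem [9], [12] concerns real ternary forms of degree $m$ that are hyperbolic with respect to $(1,0,0)$ and equal to $1$ there. It states that each such form is $\det(uI+v\tilde S+w\tilde K)$ with real symmetric $\tilde S,\tilde K$ of order $m$. Apply it to $\det(uI+vS+wK)$. The spectra of $S$ and $K$, the phases and $\det Q$ are preserved. We may thus assume that $S$ and $K$ are real.

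Take $A=I$ and $B=(S^{1/2}\ \ 0)$. Write $K=U\operatorname{diag}(k_j)U^\top$, where $U$ has $p$ orthonormal columns. If $\beta>0$, then $0<k_j<\alpha$, and we take $C=\operatorname{diag}(\sigma_j)U^\top$ with $\sigma_j^2=\alpha\beta k_j/(\alpha-k_j)$. If $\beta=0$, then $L$ has nullity $p$, so all $k_j=\alpha$, and we take $C=U^\top$. In both cases $C^\top R^{-1}C=K$. □

Under a separation hypothesis the cancellations in (3.1) can be removed. Adjoin $k$ zeros to the list of Theorem 4.2. Suppose that the enlarged list has $2l$ real members, with angles $a_1\ge\dots\ge a_{2l}$, and $m-l$ nonreal conjugate pairs, with angle sums $t_1,\dots,t_{m-l}$.

We call a problem with this spectrum *separated* if $Q(\theta)$ has $l$ negative eigenvalues for some real $\theta$. By Lemma 2.1 this is automatic when $l=k$, that is, when exactly $m-p$ of the $\theta_j$ are real.

**Corollary 4.1.** *In the setting of Theorem 4.2, let all $\theta_j\neq1$, and assume $a_l>a_{l+1}$ if $l>0$. A separated problem with the given spectrum and phases exists if and only if there is a Hermitian matrix of order $m$ with the following properties:*

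- *its eigenvalues are $\varphi_1,\dots,\varphi_m$;*
- *its last $m-l$ diagonal entries are $t_1,\dots,t_{m-l}$;*
- *its leading block of order $l$ is the sum of two Hermitian matrices with spectra $a'=(a_1,\dots,a_l)$ and $a''=(a_{l+1},\dots,a_{2l})$.*

*Proof.* Separation forces $l$ real roots on each side of a point, and it survives small perturbations. It also passes to limits, because $a_l>a_{l+1}$. By the proof of Theorem 4.2, a separated problem therefore exists exactly when the data are a limit of regular data with $\Psi>0$ for the labelling $(-,\dots,-,+,\dots,+)$. For this labelling,

$$
\Psi=(-1)^{l(l-1)/2}\sum_{\sigma\in S_l}\operatorname{sgn}(\sigma)\,V_\varphi(a'+\sigma a'',t). \tag{4.4}
$$

Let $\Delta_0$ be the Vandermonde product. Take independent, unitarily invariant Hermitian matrices with simple spectra $\psi$ and $a''$. By [6], the spectrum $a'$ of their difference has the density
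$$\text{const}(l)\,\frac{\Delta_0(a')}{\Delta_0(\psi)\Delta_0(a'')}\sum_\sigma\operatorname{sgn}(\sigma)V_\psi(a'+\sigma a'')$$
on the trace hyperplane.

Apply this to the leading block of $U\operatorname{diag}(\varphi)U^*$, conditionally on its spectrum $\psi$ and on the last diagonal entries $t$. The lower part of the pattern has volume proportional to $\Delta_0(\psi)$. Integrating over $\psi$ therefore shows that $(a',t)$ has density proportional to $\Delta_0(a')\Psi$. The support of this law is the set of $(a',t)$ realized by matrices with the three stated properties.

The set of all realized data is closed. Moreover, $(\varphi,a'')$ may be perturbed so that almost every $(a',t)$ gives regular data. Hence the realized data are exactly the limits of regular data with $\Psi>0$. □

For $l=0$ the condition says that $t$ is majorized by $\varphi$, by the Schur–Horn theorem. For $l=m$ it says that $(a',a'',\varphi)$ satisfies the trace identity and Horn's inequalities, by the theorems of Klyachko and Knutson–Tao (see [8]).

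The next consequence is analogous to the optimal damping theorem of Freitas and Lancaster [7].

**Corollary 4.2.** *Let $p=m$, let $\varphi$ satisfy (2.1), and put $\bar\varphi=m^{-1}\sum\varphi_j$. Over all problems with phases $\varphi$,*
$$\min\varrho\big(I-P_{NBT}^{-1}\mathcal A\big)=\frac12+\frac{\sqrt3}2\tan\frac{\bar\varphi}2 .$$

*Proof.* By (2.5), some $\theta_j$ corresponds to $x=\tan(u+iv)$ with $u\ge\bar\varphi/2$. For this eigenvalue,
$$1>|1-\theta_j|^2=\frac{\cos^2(u-\pi/3)+\sinh^2v}{\cos^2u+\sinh^2v}\ge\frac{\cos^2(u-\pi/3)}{\cos^2u}=\Big(\frac{1+\sqrt3\tan u}2\Big)^2.$$
This is the lower bound.

By Corollary 4.1 with $l=0$, the list consisting of $m$ copies of the pair $x=\tan(\bar\varphi/2\pm iv)$ occurs for every $v>0$. For $k=0$, condition (2) of Theorem 4.2 is closed under limits. Letting $v\to0$ gives equality. □

*Remark 4.1.* Let $p=m$ and $\beta>0$. The nonreal points with $|1-\theta|<1$ and $\operatorname{Re}\theta<\frac12$ are those with $0<\vartheta(\theta)<\pi/6$. Taking $\varphi=t$ shows that any $m$ conjugate pairs in this circular segment occur together. The smaller disc seen in the experiment of [13] is therefore not a general enclosure.

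## 5. Examples

Let $m=p=2$ and $\delta=\varphi_1-\varphi_2$. Then $V_\varphi(t_1,t_2)$ is the indicator function of $|t_1-t_2|\le\delta$.

**Example 5.1.** Take four eigenvalues in $(0,1)$ with angles $a_1>a_2>a_3>a_4$. There are three factorizations, one of which has a crossing. Hence
$$\Psi_0=\mathbf 1[\delta\ge|a_1-a_2-a_3+a_4|]-\mathbf 1[\delta\ge a_1-a_2+a_3-a_4]+\mathbf 1[\delta\ge a_1+a_2-a_3-a_4].$$
For $\beta>0$, the spectrum with angles $20^\circ,17^\circ,13^\circ,10^\circ$ occurs exactly when
$$\varphi_1+\varphi_2=60^\circ,\qquad\delta\in[0^\circ,6^\circ]\cup[14^\circ,60^\circ).$$
So the phases compatible with one spectrum need not form a connected set. Problems in which $S$ and $K$ commute give only $\delta=0^\circ,6^\circ,14^\circ$.

**Example 5.2.** In Theorem 4.1 let $n=m=2$. Put $T=\sum\vartheta(\theta_j)$ and $\delta_*=\min\{T,2\pi/3-T\}$. The integral in (4.2) is elementary, and for $0<T<2\pi/3$ the density is
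$$\text{const}\cdot\frac{|\chi(\omega)|}{\chi(1)^2}\sum_{f=q_1q_2}(-1)^{\rm cr}\max\big\{\cos\big(T(q_1)-T(q_2)\big)-\cos\delta_*,\,0\big\}.$$

## 6. Conclusions

The eigenvalues of the NBT preconditioned matrix are tied together by their angles and by the phases of $S+e^{i\pi/3}L$. One signed sum of polytope volumes describes this dependence. Its values give the joint eigenvalue law for a complex Gaussian model with $p=m$ and $\alpha=\beta=1$. Its support determines which lists of eigenvalues different from $1$ occur with prescribed phases, for real problems of all block sizes. We have not computed the joint law for $p<m$ or for real Gaussian matrices.
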